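\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Symmetric Interference Queueing Networks:\\ Propagation of Chaos Uniformly in Time and Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wireless network model of Sarotte, Soprano-Loto and Baccelli, in which $N$ queues on a torus are served at Shannon rates that depend on which other queues are busy. These authors proved propagation of chaos for the $K$-replica system on a fixed time interval. For i.i.d.\ initial queue lengths with finite mean, we show that the relative error tends to zero uniformly over all times and all arrival rates, whether stable, critical or unstable. The convergence is also uniform in $N$ if the total interference stays bounded, and its rate is $O(K^{-1/3}\log K)$ for initial laws with exponential tails. In the stationary regime and for large $K$, the mean-field busy probability $x$ exceeds that of the replica system by an amount of exact order $\sigma^2x^2(1-x)$ throughout the stability region. Here $\sigma^2\le 1/K$ is the sum of the squared normalized interference weights. The relative error on the mean delay is $O(\sigma^2\log(1/\sigma))$. These results only need $\sigma$ to be small, so they also cover the original network ($K=1$) when its interference is sufficiently spread out. For such networks they prove the upper half of the bracketing conjecture of the same authors.
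\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

This paper asks over what range of parameters a mean-field description of a wireless network with bursty traffic is accurate. In the model of Sarotte, Soprano-Loto and Baccelli \cite{SSB}, a transmitter interferes with the others only while its queue is non-empty. Their first mean-field approximation replaces the interference by its expectation. They justify it through a system of $K$ replicas in which the interference is averaged over the copies. The proof of their propagation of chaos theorem \cite[Theorems 3.15 and 3.16]{SSB} couples each queue $q_i$ of the replica system with one of a family of independent mean-field queues $\bar q_i$, and gives
\begin{equation}\label{eq:source}
\E\sup_{s\le t}|q_i(s)-\bar q_i(s)|\le \frac{Ct\,e^{Ct}}{\sqrt K}.
\end{equation}

This bound is informative up to times of order $\log K$, whereas the approximation is used to compute stationary quantities. The gap is widest near saturation: at distance $\eps$ from the stability boundary, a queue needs a time of order $\eps^{-2}$ to reach equilibrium. Moreover, \eqref{eq:source} gives no small error for the physical network, which has $K=1$. We therefore look for bounds that survive as $t\to\infty$ and $\eps\to0$, and whose small parameter also makes sense without replicas.

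\subsection{Related Work}

The closest work is \cite{SSB}. Besides \eqref{eq:source}, it identifies the stability threshold and the stationary mean-field law, and proves monotonicity and association. It leaves open the long-time behaviour of the mean-field process and error bounds for the original network. It also conjectures that the true busy probability lies between two mean-field predictions \cite[Conjecture 3.27]{SSB}. A version for general service functions is announced there, which we have not seen. Stability of queues with coupled service rates is studied in \cite{BJL,SBF}, and two-queue systems in \cite{FIM}.

Time-uniform propagation of chaos with sharp rates is known for finite-state systems with an exponentially stable limit \cite{CH}, and for diffusions under logarithmic Sobolev and smallness conditions \cite{LLF}. Non-asymptotic bounds for diffusions in terms of an interaction matrix are given in \cite{LYZ}. Stationary errors of order one over the population size are obtained by Stein's method in \cite{Ying,Gast}. The constants in such long-time results depend on a relaxation rate of the limit. In our model that rate vanishes at the stability boundary. For load balancing, heavy-traffic error bounds appear in \cite{HLY}. Atar \cite{Atar} proves propagation of chaos for exchangeable Jackson networks in a joint many-station and heavy-traffic limit, on compact intervals of diffusive time. His limit is a nonlinear reflected Brownian motion, also studied in \cite{BHJ}. These results do not cover the model considered here.

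\subsection{Contributions}

We treat replicas and geometry together, through a symmetric transitive matrix of normalized interference weights. Let $\sigma^2$ be the sum of the squares of the weights in one row. Then $\sigma^2\le1/K$, and $\sigma^{-2}$ is an effective number of interferers. Our comparison results assume that $\sigma$ is below a threshold that does not depend on the load or on the number of queues. The total interference may have any fixed strength.

The main result is Theorem~\ref{thm:chaos}. It removes the factor $e^{Ct}$ from \eqref{eq:source}. Under the hypothesis of \cite{SSB} on the initial condition, it also gives
\[
\sup_{\lambda>0}\ \sup_{t\ge0}\ \frac{\E|q_i(t)-\bar q_i(t)|}{1+\E\bar q_i(t)}\longrightarrow0\qquad\text{as }\sigma\to0,
\]
with an explicit rate. On the way we prove that the mean-field process converges to equilibrium in the whole stability region.

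Theorem~\ref{thm:stationary} gives finer stationary estimates. For the Shannon rate, it determines the sign of the error on the busy probability, and its size up to constant factors, jointly in $\sigma$ and the load. Taking $K=1$ yields error bounds for the original network, and the upper half of the conjecture, when $\sigma$ is small. We also prove the whole conjecture for $N=2$.

We keep the synchronous coupling of \cite{Sznitman,SSB}, but use three contraction mechanisms in place of Gr\"onwall's lemma. First, an extra job creates on average less than one further extra job. Second, relative entropy with respect to a product of geometric laws is dissipated, and this controls the fluctuations of the interference without a spectral gap. Here we combine the classical entropy method \cite{Holley} with a conditioning argument in the spirit of \cite{Chatterjee}. Third, near saturation the cumulative idle times satisfy an approximate version of the Harrison--Reiman contraction \cite{HR}, which is also used in \cite{Atar}. The entropy estimate controls the nonlinear remainder in this last step. The mean delay is handled by the drift method with a quadratic test function, as in \cite{ES}.

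\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them in the same order. Section~\ref{sec:open} discusses what remains open. The appendix contains three auxiliary lemmas.

\section{Setting, notation, and assumptions}\label{sec:setting}

\subsection{Assumptions on the model}

The queues are indexed by a finite set $V$. The following assumptions hold throughout.
\begin{itemize}
\item \textbf{Symmetric geometry.} The matrix $P=(P_{ij})_{i,j\in V}$ is symmetric and stochastic, has zero diagonal, and is invariant under a group of permutations acting transitively on $V$. We set $\sigma^2:=\sum_jP_{ij}^2$.
\item \textbf{Service function.} The function $\mu\in C^2([0,1])$ is non-increasing, and for some $L\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:H}
L^{-1}\le\mu\le L,\qquad |\mu'|,|\mu''|\le L,\qquad y|\mu'(y)|\le\alpha\mu(y).
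\end{equation}
\item \textbf{Initial condition.} Unless stated otherwise, the initial queue lengths are i.i.d.\ copies of an $\mathbb N$-valued variable $Z$ with $\E Z<\infty$, independent of the driving noise.
\end{itemize}
The last inequality in \eqref{eq:H} is a quantitative form of the scalability property of \cite{Yates}.

The $K$-replica system of \cite{SSB}, with path loss $\ell$, circular distance $d$ and total interference $\xi_N=\sum_{j\ne i}\ell(d(i,j))$, is the case
\begin{equation}\label{eq:replica}
V=\mathbb Z_N\times\{1,\dots,K\},\quad
P_{(i,k),(j,l)}=\frac{\ell(d(i,j))}{K\xi_N}\one_{\{i\neq j\}},\quad
\mu(y)=B\log_2\Bigl(1+\frac1{1+\xi_Ny}\Bigr).
\end{equation}
The original network is the case $K=1$. Here
\[
\sigma^2=\frac{\sum_{j\ne i}\ell(d(i,j))^2}{K\xi_N^2}\le\frac1K .
\]
By Lemma~\ref{lem:shannon}, \eqref{eq:H} always holds for \eqref{eq:replica}, with $L$ and $\alpha$ depending only on $B$ and an upper bound for $\xi_N$.

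\subsection{Description of the system and notation}

For $q\in\mathbb N^V$, put $b_i=\one_{\{q_i>0\}}$, $y_i=\sum_jP_{ij}b_j$ and $\mu_i=\mu(y_i)$. Note that $y_i$ does not depend on $q_i$. The network $Q=(q_i)_{i\in V}$ has generator
\[
\mathcal Lf(q)=\sum_i\Bigl[\lambda\bigl(f(q+e_i)-f(q)\bigr)+\mu_ib_i\bigl(f(q-e_i)-f(q)\bigr)\Bigr].
\]
As in \cite{SSB}, we construct it from independent Poisson processes $A_i$ of rate $\lambda>0$ and Poisson measures $D_i$ of unit intensity on $\mathbb R_+^2$, whose atoms we call marks:
\begin{equation}\label{eq:sde}
q_i(t)=q_i(0)+A_i(t)-\int_0^t\!\!\int_{\mathbb R_+} b_i(s^-)\one_{\{z\le\mu_i(s^-)\}}D_i(\dd z,\dd s).
\end{equation}
Two systems of independent queues are built from the same data.
\begin{itemize}
\item The \emph{McKean--Vlasov system} $(\bar q_i)$, called MF1 in \cite{SSB}, solves \eqref{eq:sde} with $\mu_i(s)$ replaced by $\bar\mu(s)=\mu(m(s))$, where $m(s)=\Pp(\bar q_i(s)>0)$. It has a pathwise unique strong solution by \cite[Theorem 3.14]{SSB}, whose proof only uses that $\mu$ is bounded and Lipschitz. We define $\bar b_i$ and $\bar y_i$ from $\bar q$ as above.
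\item The \emph{full-buffer system} $(\hat q_i)$ uses the constant rate $\mu^*=\mu(1)$.
\end{itemize}

Let $\phi(y)=y\mu(y)$, so that $(1-\alpha)\mu^*\le\phi'\le L$. For $\lambda<\mu^*$, let $x$ be the solution of $\phi(x)=\lambda$. For $\lambda\ge\mu^*$, set $x=1$. Put
\[
\rho=\lambda/\mu^*,\qquad \eps=(1-\rho)_+,\qquad \eps_t=\max\{\eps,(1+t)^{-1/2}\}.
\]
Then
\begin{equation}\label{eq:elementary}
\eps\le1-x\le\frac{\eps}{1-\alpha},\qquad \eps_s\le\eps_t\sqrt{t/s}\quad(0<s\le t).
\end{equation}
We write $\gamma_r$ for the geometric law $\gamma_r(k)=(1-r)r^k$, and $W_1$ for the Wasserstein distance associated with the $\ell^1$ norm. For $\lambda<\mu^*$, the law $\gamma_x$ is stationary for the McKean--Vlasov equation, and $\pi$ denotes the stationary law of $Q$.

The positive constants $c$, $C$ and $\sigma_0\le1/e$ depend only on $L$, $\alpha$ and the law of $Z$. Any further dependence is shown by a subscript. In particular, \emph{they never depend on $\lambda$, $t$, $V$ or $P$}. In stationary statements they do not depend on $Z$.

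\section{Main Results}\label{sec:results}

\subsection{Long-time behaviour}

We begin with the limiting process.

\begin{theorem}[Relaxation of the McKean--Vlasov process]\label{thm:mf}
For $\lambda<\mu^*$, $t\ge0$ and every integer $M\ge0$,
\[
W_1\bigl(\mathrm{Law}(\bar q_i(t)),\gamma_x\bigr)\le \E(Z-M)_++C\eps^{-1}e^{M-c\eps^2t}.
\]
\end{theorem}

Take $M=\lfloor c\eps^2t/2\rfloor$. Then every initial law with finite mean is attracted to $\gamma_x$. If $Z$ has an exponential moment, the convergence is exponential, with rate at least a constant times $\eps^2$.

\begin{proposition}[Idle probability]\label{prop:idle}
If $\sigma\le\sigma_0$, then $\Pp(q_i(t)=0)\le C\eps_t$ for all $\lambda>0$ and $t\ge0$. In particular, for such $\sigma$, the chain $Q$ is not positive recurrent at $\lambda=\mu^*$.
\end{proposition}

The boundary case $\lambda=\mu^*$ is not covered by the stability theorem of \cite{SSB}.

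\subsection{Propagation of chaos}

\begin{theorem}[Propagation of chaos, uniformly in time and load]\label{thm:chaos}
Assume $\sigma\le\sigma_0$. For all $\lambda>0$, $t\ge0$, $i\in V$ and every integer $M\ge\log(1/\sigma)$,
\begin{align}
\E\sup_{s\le t}|q_i(s)-\bar q_i(s)|&\le C\sigma t\sqrt{\eps_t},\label{eq:path}\\
\E|q_i(t)-\bar q_i(t)|&\le \frac{CM}{\eps_t}\min\Bigl\{\frac{\sigma}{\sqrt{\eps_t}},\,\sigma^{2/3}\Bigr\}+\E(Z-M)_+.\label{eq:uniform}
\end{align}
Moreover $\eps_t^{-1}\le C(1+\E\bar q_i(t))$, and therefore
\begin{equation}\label{eq:relative}
\sup_{\lambda>0}\ \sup_{t\ge0}\ \frac{\E|q_i(t)-\bar q_i(t)|}{1+\E\bar q_i(t)}\le CM\sigma^{2/3}+\E(Z-M)_+ .
\end{equation}
\end{theorem}

Since the $\bar q_i$ are independent, summing over $i$ compares the joint law of any set of queues with a product law. With $M=\lceil\sigma^{-1/3}\rceil$, the right-hand side of \eqref{eq:relative} tends to zero with $\sigma$. For $\lambda\ge\mu^*$, the scale $\eps_t^{-1}=\sqrt{1+t}$ in \eqref{eq:uniform} is that of the fluctuations of a queue.

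\begin{remark}
For replicas, \eqref{eq:path} improves \eqref{eq:source} to $Ct/\sqrt K$. This holds for every $K$, because the left-hand side is always at most $Lt$. If $Z$ has an exponential moment, the right-hand side of \eqref{eq:relative} can be made $O(K^{-1/3}\log K)$. At a fixed stable load, \eqref{eq:uniform} then gives $O(K^{-1/2}\log K)$ uniformly in time.
\end{remark}

\begin{corollary}[Stationary chaos and heavy traffic]\label{cor:heavy}
For $\sigma\le\sigma_0$, $\lambda<\mu^*$ and $S\subset V$, the marginal $\pi_S$ satisfies
\[
W_1(\pi_S,\gamma_x^{\otimes S})\le C|S|\,\eps^{-1}\sigma^{2/3}\log(1/\sigma).
\]
If $|S|$, $L$ and $\alpha$ are fixed, and if $\sigma\to0$ and $\rho\uparrow1$ at any relative speed, then under $\pi$ the variables $(1-x)q_i$, $i\in S$, converge in law to independent standard exponentials.
\end{corollary}

\subsection{Stationary distribution}

The main performance metrics are approximated more accurately than the full law. Let $p=\pi(q_i>0)$.

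\begin{theorem}[Stationary errors]\label{thm:stationary}
Assume $\sigma\le\sigma_0$. For every $\lambda\in(0,\mu^*)$,
\begin{gather}
c\,\sigma^2x(1-x)\le\Var_\pi(y_i)\le\E_\pi(y_i-x)^2\le C\sigma^2x(1-x),\label{eq:var}\\
|p-x|\le C\sigma^2x^2(1-x),\label{eq:busy}\\
\Bigl|\frac{\E_\pi q_i}{x/(1-x)}-1\Bigr|\le C\sigma^2\log(1/\sigma).\label{eq:mean}
\end{gather}
Suppose in addition that $(1/\mu)''\le-\omega<0$ on $[0,1]$. Then there is $\sigma_\omega>0$ such that, for $\sigma\le\sigma_\omega$ and every $\lambda\in(0,\mu^*)$,
\begin{equation}\label{eq:sign}
x-p\ge c\,\omega\,\sigma^2x^2(1-x).
\end{equation}
\end{theorem}

By Little's law, \eqref{eq:mean} also bounds the relative error on the mean delay.

We now specialize to \eqref{eq:replica}. For $K=1$, the second approximation of \cite{SSB} has busy probability $p^{\mathrm{MF2}}$, the smallest $z\in[0,1]$ such that
\[
\lambda=z\,\E\mu\Bigl(\sum_jP_{ij}\vartheta_j\Bigr),\qquad \vartheta_j\text{ i.i.d.\ Bernoulli}(z).
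\]
Conjecture 3.27 of \cite{SSB} states that $p^{\mathrm{MF2}}\le p\le x$.

\begin{corollary}[Shannon rates]\label{cor:shannon}
Consider the system \eqref{eq:replica} with $0<\lambda<\mu^*$.
\begin{enumerate}
\item[(i)] Let $0<\xi_-\le\xi_N\le\xi_+$. There are $\sigma_1,c_1,C_1>0$, depending only on $B$ and $\xi_\pm$, such that for all $N\ge2$ and $K\ge1$ with $\sigma\le\sigma_1$,
\[
c_1\sigma^2x^2(1-x)\le x-p\le C_1\sigma^2x^2(1-x).
\]
If moreover $K=1$, then $|p-p^{\mathrm{MF2}}|\le C_1\sigma^2x^2(1-x)$.
\item[(ii)] If $N=2$ and $K=1$, then $p^{\mathrm{MF2}}\le p\le x$ for every path loss.
\end{enumerate}
\end{corollary}

\begin{remark}
For a fixed network, (i) says that the replica error has exact order $1/K$. For an example without replicas, take $\ell(r)=R^{-1}e^{-r/R}$ and $N\ge R\ge2$. Then $\xi_N\in[1/(2e),2]$ and $\sigma^2\le2e/R$, so (i) applies for large $R$. We have not computed $\sigma_1$, and we do not claim that (i) covers the five-queue examples simulated in \cite{SSB}.
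\end{remark}

\section{Proofs}\label{sec:proofs}

We use the comparison properties of Lemma~\ref{lem:mono} throughout. All the laws we consider are invariant under the group acting on $V$, so single-site expectations do not depend on the site.

We shall restart the dynamics at intermediate times, which requires a larger class of initial laws. For $\lambda<\mu^*$, let $\Gamma\sim\gamma_\rho$ be independent of $Z$. Call an initial condition \emph{admissible} if it is i.i.d.\ with finite mean and, when $\lambda<\mu^*$, its marginal is stochastically dominated by $Z+\Gamma$. A full-buffer queue started from $Z+\Gamma$ exceeds the stationary one started from $\Gamma$ by at most $Z$. Hence the full-buffer dynamics preserves admissibility. The lemmas of Sections~\ref{sec:p1} and~\ref{sec:p2} hold for all admissible initial conditions, with the same constants.

\subsection{Long-time behaviour}\label{sec:p1}

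\begin{lemma}\label{lem:mf}
\begin{enumerate}
\item[(i)] $\Pp(\bar q_i(t)\le k)\le C(k+1)\eps_t$ for all $k\in\mathbb N$. In particular $1-m(t)\le C\eps_t$.
\item[(ii)] Let $\lambda<\mu^*$, and let $\bar q^+$ and $\bar q^-$ be the McKean--Vlasov queues started from $Z+\Gamma$ and from $0$. For every integer $M\ge0$,
\[
\E[\bar q^+(t)-\bar q^-(t)]\le\E(Z-M)_++C\eps^{-1}e^{M-c\eps^2t}.
\]
\item[(iii)] For every $\delta>0$ there is $T_\delta$ such that $|m(t)-x|\le\delta$ for all $t\ge T_\delta$ and all $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By monotonicity we may assume that $\lambda\le\mu^*$ and that the queue starts empty. Then $m$ is non-decreasing, and Lemma~\ref{lem:mono}(ii) gives
\[
\sqrt{2\mu^*t}\ge\E\bar q_i(t)=\int_0^t\bigl(\lambda-\phi(m(s))\bigr)\dd s\ge-\mu^*\eps t+(1-\alpha)\mu^*t\,(1-m(t)).
\]
This proves the case $k=0$. The same lemma then gives the general case.

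(ii) For any two ordered solutions, with busy probabilities $m^+\ge m^-$, the mean gap $W$ satisfies
\begin{equation}\label{eq:gap}
-W'=\phi(m^+)-\phi(m^-)\ge c\,(m^+-m^-)\ge0 .
\end{equation}
Let $r=1+\eps/2$ and $\kappa=\mu^*\eps^2/6$. Since $1-\rho r\ge\eps/2$,
\[
\lambda(r-1)+\mu^*(r^{-1}-1)\le-\kappa,\qquad \E r^\Gamma\le2,\qquad \E[\Gamma r^\Gamma]\le4/\eps .
\]
By the first inequality, a full-buffer queue started from $k$ stays positive on $[0,t]$ with probability at most $r^ke^{-\kappa t}$.

Suppose first that $Z=0$, and write $W_0$ for the mean gap. The stationary full-buffer queue $\Gamma(\cdot)$ started from $\Gamma$ dominates $\bar q^\pm$, so the gap vanishes whenever $\Gamma(\cdot)$ does. The gap increases only at marks of height between $\mu(m^+)$ and $\mu(m^-)$. These marks lie above $\mu^*$ and are therefore independent of $\Gamma(\cdot)$. Thus
\[
W_0(t)\le\frac4\eps e^{-\kappa t}+2L\int_0^t(m^+-m^-)(s)\,e^{-\kappa(t-s)}\dd s\le CU(t),
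\]
where $U(t)=\eps^{-1}e^{-\kappa t}-\int_0^tW_0'(s)e^{-\kappa(t-s)}\dd s$ and we used \eqref{eq:gap}. Now
\[
(U+W_0)'=-\kappa U\le-\frac{\kappa}{1+C}(U+W_0),
\]
so $W_0(t)\le2\eps^{-1}e^{-c\eps^2t}$.

In general, let $\hat q$ be the full-buffer queue started from $Z+\Gamma$. The gap between two full-buffer queues never increases, and it vanishes once the larger one empties. Comparing with the queue started from $M+\Gamma$ gives
\[
\E[\hat q(s)-\Gamma(s)]\le\E(Z-M)_++2Mr^Me^{-\kappa s}.
\]
Restart the McKean--Vlasov equation at time $t/2$ from $\hat q(t/2)$, from $\Gamma(t/2)$ and from $0$. The first solution dominates $\bar q^+$, and the third is dominated by $\bar q^-$. By \eqref{eq:gap},
\[
\E[\bar q^+(t)-\bar q^-(t)]\le\E[\hat q(t/2)-\Gamma(t/2)]+W_0(t/2).
\]
Since $Mr^M\le Ce^M$, this proves (ii).

(iii) By (i) and \eqref{eq:elementary}, $|m(t)-x|\le C\eps_t$, which suffices when $C\eps\le\delta$. Otherwise $\eps$ is bounded below in terms of $\delta$. The law $\gamma_x$ is admissible because $x\le\rho$. Hence $m(t)$ and $x$ both lie in $[m^-(t),m^+(t)]$. The length of this interval is at most the mean gap in (ii). Choose $M$ large, and then $t$ large.
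\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
The solutions started from $Z$ and from $\gamma_x$ can both be coupled between $\bar q^-$ and $\bar q^+$. Apply Lemma~\ref{lem:mf}(ii).
\end{proof}

The next lemma allows us to linearize $\mu$ at all times. The factor $\eps_t$ in it is needed in heavy traffic.

\begin{lemma}[Localization]\label{lem:loc}
If $\sigma\le\sigma_0$, then for all $\lambda>0$, $t\ge0$ and $\delta>0$,
\[
\Pp(q_i(t)=0)\le C\eps_t,\qquad \Pp\bigl(|y_i(t)-m(t)|>\delta\bigr)\le C_\delta\,\sigma^4\eps_t .
\]
\end{lemma}

\begin{proof}
Let $\iota(t)$ be the idle probability of one queue in the network started empty with arrival rate $\lambda\wedge\mu^*$. It is non-increasing and at least $\eps$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:smallball}
\Pp(q_j(t)\le k)\le(k+1)\iota(t).
\end{equation}
Fix $\delta>0$, let $T=T_\delta$, and put $\mathcal B_t=\{|y_i(t)-x|>2\delta\}$. We first show, for every $\sigma$, that
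\begin{equation}\label{eq:bad}
\Pp(\mathcal B_t)\le C_\delta\,\sigma^4\iota(t-T),\qquad t\ge T.
\end{equation}
Restart the network at time $t-T$ from $0$ and from $(\hat q_j(t-T))_j$. Both initial conditions are admissible, and the resulting systems satisfy $y_i^-\le y_i\le y_i^+$. By Lemmas~\ref{lem:mf}(iii) and~\ref{lem:finite},
\[
\Pp\bigl(|y_i^\pm(t)-x|>2\delta\bigr)\le C_\delta\sigma^8 .
\]
If $1-x>\delta$, then $\iota\ge\eps\ge(1-\alpha)\delta$, and \eqref{eq:bad} follows.

If $1-x\le\delta$, then on $\mathcal B_t$ we have $1-y_i(t)>2\delta$, and the event $\mathcal B^-=\{y_i^-(t)<x-2\delta\}$ occurs. Let $\Pi_j=D_j([0,L]\times(t-T,t])$. The event $q_j(t)=0$ forces $q_j(t-T)\le\Pi_j$, and the pair $(\Pi_j,\one_{\mathcal B^-})$ is independent of $Q(t-T)$. By \eqref{eq:smallball},
\[
2\delta\,\Pp(\mathcal B_t)\le\sum_jP_{ij}\Pp\bigl(q_j(t)=0,\ \mathcal B^-\bigr)\le\iota(t-T)\sum_jP_{ij}\E\bigl[(\Pi_j+1)\one_{\mathcal B^-}\bigr].
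\]
The Cauchy--Schwarz inequality now gives \eqref{eq:bad}.

Next we bound $\iota$. Consider the network started empty with $\lambda\le\mu^*$. Since $|\mu'(1)|\le\alpha\mu^*$, we can fix $\delta=\delta(L,\alpha)$ such that $|\mu'|\le\frac{1+\alpha}2\mu^*$ on $[1-3\delta,1]$. If $1-x>\delta$, then $\iota\le1\le C\eps$. Otherwise $\mu_i(s)\le\mu^*+\frac{1+\alpha}2\mu^*(1-y_i(s))$ outside $\mathcal B_s$, so
\[
\E[\mu_i(s)b_i(s)]\le\E\mu_i(s)-\mu^*\iota(s)\le\mu^*-c\,\iota(s)+L\,\Pp(\mathcal B_s).
\]
Integrating and using \eqref{eq:bad},
\[
\sqrt{2\mu^*t}\ge\E q_i(t)\ge-\mu^*\eps t+(c-C\sigma^4)\int_0^t\iota(s)\,\dd s-LT .
\]
For $\sigma_0$ small this gives $t\,\iota(t)\le C(\eps t+\sqrt t+1)$, hence $\iota(t)\le C\eps_t$. With \eqref{eq:smallball}, this is the first claim.

Finally, let $\delta$ be arbitrary again. For $t\ge T$ we have $\{|y_i(t)-m(t)|>3\delta\}\subset\mathcal B_t$ and $\eps_{t-T}\le C_\delta\eps_t$, so \eqref{eq:bad} gives the second claim. For $t\le T$ it follows from Lemma~\ref{lem:finite}, because $\eps_t\ge(1+T)^{-1/2}$.
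\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:idle}]
The bound is part of Lemma~\ref{lem:loc}. At $\lambda=\mu^*$ it gives $\Pp(q_i(t)=0)\to0$, which is impossible for an irreducible positive recurrent chain.
\end{proof}

\subsection{Propagation of chaos}\label{sec:p2}

For a process $X$ and a fixed horizon $t$, write $\|X\|=\E\sup_{s\le t}|X(s)|$. Put $\chi_i=|b_i-\bar b_i|$ and
\[
J(t)=\int_0^t\E\bigl[\chi_i+|\mu_i-\bar\mu|\bigr]\dd s .
\]

\begin{lemma}\label{lem:L1}
If $\sigma\le\sigma_0$, then $\|q_i-\bar q_i\|\le J(t)\le C\sigma t\sqrt{\eps_t}$.
\end{lemma}

\begin{proof}
When both queues are busy, $|q_i-\bar q_i|$ changes by one at rate $|\mu_i-\bar\mu|$. When exactly one is busy, it can only decrease, and does so at rate at least $\mu_i\wedge\bar\mu$. This proves the first inequality, and also
\[
\frac{\dd}{\dd s}\E|q_i-\bar q_i|\le\E\bigl[\bar b_i|\mu_i-\bar\mu|-(\mu_i\wedge\bar\mu)\chi_i\bigr].
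\]
On $\{|y_i-m|\le\delta\}$ we have $\mu_i\wedge\bar\mu\ge\bar\mu-L\delta$ and $|\mu_i-\bar\mu|\le(|\mu'(m)|+L\delta)|y_i-m|$. In all cases,
\begin{equation}\label{eq:split}
|y_i-m|\le(P\chi)_i+|\bar y_i-m|,\qquad \E|\bar y_i-m|\le\sigma\sqrt{1-m}\le C\sigma\sqrt{\eps_s}.
\end{equation}
Averaging over $i$ and using the symmetry of $P$,
\[
\E[\bar b_i(P\chi)_i]=\E[\chi_i\bar y_i]\le m\,\E\chi_i+\E|\bar y_i-m| .
\]
Together with Lemma~\ref{lem:loc}, these estimates give
\[
\frac{\dd}{\dd s}\E|q_i-\bar q_i|\le-\bigl(\phi'(m)-2L\delta\bigr)\E\chi_i+C_\delta\,\sigma\sqrt{\eps_s}.
\]
Take $\delta=(1-\alpha)/(4L^2)$ and integrate. The initial difference is zero, so \eqref{eq:elementary} gives $\int_0^t\E\chi_i\,\dd s\le C\sigma t\sqrt{\eps_t}$. The other term of $J$ is then bounded by \eqref{eq:split}.
\end{proof}

On the time scale $\eps^{-2}$, this lemma gives a relative error $\sigma/\sqrt\eps$, which is not small close to saturation. To go further we need second moments, which we obtain from entropy.

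Let $\lambda<\mu^*$, and let $q$ have a law $F$ that has full support and is invariant under the group. Define
\[
\beta_i=\Pp(q_i>0\mid q_j,\ j\ne i),\qquad u_i=\beta_i-x,\qquad v_i=y_i-x,\qquad
\Psi_i=(\mu_i\beta_i-\lambda)\log\frac{\beta_i}{x}.
\]
All four are functions of $(q_j)_{j\neq i}$. The next two lemmas hold for every $\sigma$.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $\lambda<\mu^*$. For $F=\pi$ we have $\E\Psi_i\le0$. If the network starts empty and $\Psi_i(s)$ is defined from the law $F_s$ of $Q(s)$, then for all $t$,
\[
\int_0^t\E\Psi_i(s)\,\dd s\le\log\frac1{1-x}.
\]
\end{lemma}

\begin{proof}
Let $F$ be $\pi$ or $F_s$ with $s>0$. Put $f=\log(F/\gamma_x^{\otimes V})$ and $r_i(q)=F(q+e_i)/F(q)$. We have
\[
F_s(q)\ge\prod_ie^{-(\lambda+L)s}\frac{(\lambda s)^{q_i}}{q_i!},\qquad \pi(q+e_i)\ge\frac{\lambda\,\pi(q)}{|V|(\lambda+L)} .
\]
So $f$ grows at most quadratically, while $F$ has exponential tails, both locally uniformly in $s>0$. This justifies the summations and differentiations below.

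Since $\mu_i$ does not depend on $q_i$, shifting $q_i$ by one in the departure term gives
\[
\E[\mathcal Lf]=-\sum_i\E\Bigl[(\mu_ir_i-\lambda)\log\frac{r_i}x\Bigr]\le-|V|\,\E\Psi_i .
\]
The inequality is Jensen's: the function $r\mapsto(\mu_ir-\lambda)\log(r/x)$ is convex, and $\E[r_i\mid q_j,\,j\ne i]=\beta_i$.

For $F=\pi$ the left-hand side vanishes. For $F=F_s$ it equals $H'(s)$, where $H(s)=\E f\ge0$ is the relative entropy. Finally, $H(s)\le-\E\log\gamma_x^{\otimes V}(Q(s))$, which tends to $-|V|\log(1-x)$ as $s\downarrow0$.
\end{proof}

\begin{lemma}[Coercivity]\label{lem:coer}
There is $\delta_1=\delta_1(L,\alpha)>0$ and, for each $\lambda<\mu^*$, a number $a\in(0,L]$ such that, for every $F$ as above,
\[
c\,\E[u_i^2+v_i^2]\le a\,\E\Psi_i+C\sigma^2\Var(b_i)+C\,\Pp(|v_i|>\delta_1).
\]
\end{lemma}

\begin{proof}
With $z=\beta_i/x$ and $\lambda=x\mu(x)$,
\[
\Psi_i=x\mu(x)(z-1-\log z)+x\mu_i(z\log z-z+1)+(\mu_i-\mu(x))u_i .
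\]
The two functions of $z$ in parentheses are non-negative, and their sum is $(z-1)\log z$. Since $x(z-1)\log z\ge u_i^2/(x+|u_i|)$, we obtain
\begin{equation}\label{eq:psi}
\Psi_i\ge\bigl(\mu_i\wedge\mu(x)\bigr)\frac{u_i^2}{x+|u_i|}-|\mu_i-\mu(x)|\,|u_i| .
\end{equation}
Set $x_0=\alpha/L^2$, $a=(x\vee x_0)/\mu(x)$ and $\Phi(u)=u^2/(1+|u|/x_0)$. Then
\[
a|\mu'(x)|\le\alpha,\qquad \frac{a\mu(x)u^2}{x+|u|}\ge\Phi(u).
\]
Let $\eta\in(0,1/2)$, to be chosen below, and $\delta_1=\eta x_0/4$. For all $u$ and all $|w|\le\delta_1$,
\begin{equation}\label{eq:young}
2|uw|\le\Phi(u)+(1+\eta)w^2 .
\end{equation}
Indeed, $\Phi(u)\ge u^2/(1+\eta)$ if $|u|\le\eta x_0$, and $\Phi(u)\ge2\delta_1|u|$ otherwise.

Let $w_i$ be the projection of $v_i$ onto $[-\delta_1,\delta_1]$. By \eqref{eq:psi},
\begin{equation}\label{eq:psi2}
a\Psi_i\ge(1-L^2\delta_1)\Phi(u_i)-(\alpha+L^2\delta_1)|u_iw_i|-C\one_{\{|v_i|>\delta_1\}} .
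\end{equation}
Given $(q_k)_{k\ne j}$, the variable $w_i$ is a function of $b_j$ whose increment lies in $[0,P_{ij}]$. Hence
\[
\E[w_i(b_j-\beta_j)]\le P_{ij}\E[\beta_j(1-\beta_j)]\le P_{ij}\Var(b_j).
\]
Using $v_i=\sum_jP_{ij}(u_j+b_j-\beta_j)$ and \eqref{eq:young}, we get
\[
\E w_i^2\le\E[w_iv_i]\le\tfrac12\E\Phi(u_i)+\tfrac{1+\eta}2\E w_i^2+\sigma^2\Var(b_i),
\]
that is,
\begin{equation}\label{eq:w}
(1-\eta)\E w_i^2\le\E\Phi(u_i)+2\sigma^2\Var(b_i).
\end{equation}
Take expectations in \eqref{eq:psi2}, and insert \eqref{eq:young} and then \eqref{eq:w}. The resulting coefficient of $\E\Phi(u_i)$ is
\[
1-L^2\delta_1-\frac{\alpha+L^2\delta_1}{1-\eta},
\]
which is at least $(1-\alpha)/2$ for a suitable $\eta=\eta(L,\alpha)$. This bounds $\E\Phi(u_i)$ as required. To conclude, use $u_i^2\le C\Phi(u_i)$, $v_i^2\le w_i^2+\one_{\{|v_i|>\delta_1\}}$ and \eqref{eq:w}.
\end{proof}

We can now estimate the terms that are quadratic in the idleness, namely
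\[
\mathcal R(t)=\int_0^t\E\bigl[(1-b_i)(1-y_i)+(1-y_i)^2+(1-m)^2\bigr]\dd s .
\]

\begin{lemma}\label{lem:R}
If $\sigma\le\sigma_0$, then for all $\lambda>0$ and $t>0$,
\[
\mathcal R(t)\le C\bigl(t\eps_t^2+\sigma^2t\eps_t+\log(e/\eps_t)\bigr).
\]
\end{lemma}

\begin{proof}
The last term of $\mathcal R$ contributes at most $C\int_0^t\eps_s^2\dd s\le C(t\eps_t^2+2\log(1/\eps_t))$. The other two terms are non-increasing functions of $Q$. We may therefore start the network empty and lower $\lambda$ to $\mu^*(1-\eps_t)\in(0,\mu^*)$. This leaves $\eps_s$ unchanged for $s\le t$, and now $\eps_t\le1-x\le C\eps_t$.

Conditioning on $(q_j)_{j\neq i}$ replaces $b_i$ by $\beta_i$, so these two terms have expectation at most $C(\eps_t^2+\E[u_i^2+v_i^2])$. By Lemmas~\ref{lem:mf}(iii) and~\ref{lem:loc}, we have $\Var(b_i(s))\le C\eps_s$ for all $s$, and $\Pp(|v_i(s)|>\delta_1)\le C\sigma^4\eps_s$ for $s\ge T_{\delta_1/2}$. Lemmas~\ref{lem:diss} and~\ref{lem:coer} then give
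\[
\int_0^t\E[u_i^2+v_i^2]\,\dd s\le C\log(e/\eps_t)+C\sigma^2\int_0^t\eps_s\,\dd s .
\]
The last integral is at most $2t\eps_t$ by \eqref{eq:elementary}.
\end{proof}

\begin{lemma}\label{lem:HR}
For all $\lambda>0$ and $t>0$,
\[
\|q_i-\bar q_i\|\le C\bigl(\sqrt{J(t)}+\mathcal R(t)+\sigma^{2/3}t\eps_t\bigr).
\]
\end{lemma}

\begin{proof}
Let $S_i(s)$ count the marks of $D_i$ up to time $s$ that lie below the current rate $\mu_i$, and let $Y_i(s)$ count those among them that find the queue empty. Define $\bar S_i$ and $\bar Y_i$ in the same way for $\bar q_i$. Skorokhod's formula reads
\[
q_i=q_i(0)+A_i-S_i+Y_i,\qquad Y_i(s)=\sup_{s'\le s}\bigl(S_i(s')-A_i(s')-q_i(0)\bigr)_+ .
\]
Hence $\|Y_i-\bar Y_i\|\le\|S_i-\bar S_i\|$ and $\|q_i-\bar q_i\|\le2\|S_i-\bar S_i\|$. Put
\[
\Lambda_i(s)=\int_0^s(\mu_i-\bar\mu),\qquad I_i(s)=\int_0^s(1-b_i),\qquad \bar I_i(s)=\int_0^s(1-\bar b_i).
\]
The processes
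\[
S_i-\bar S_i-\Lambda_i\qquad\text{and}\qquad Y_i-\bar Y_i-\int_0^\cdot\bigl[\mu_i(1-b_i)-\bar\mu(1-\bar b_i)\bigr]
\]
are martingales whose expected quadratic variation at time $t$ is at most $CJ(t)$. Also $0\le\mu_i-\mu^*\le L(1-y_i)$ and $0\le\bar\mu-\mu^*\le L(1-m)$. By Doob's inequality,
\begin{equation}\label{eq:HR1}
\|S_i-\bar S_i\|\le\|\Lambda_i\|+C\sqrt J,\qquad
\mu^*\|I_i-\bar I_i\|\le\|\Lambda_i\|+C\sqrt J+C\mathcal R .
\end{equation}
Let $X=\sum_jP_{ij}\bar I_j$, so that $\E X(s)=\int_0^s(1-m)$. Expanding $\mu$ to first order at $1$ and using $|\mu'(1)|\le\alpha\mu^*$,
\begin{equation}\label{eq:HR2}
\|\Lambda_i\|\le\alpha\mu^*\Bigl\|\sum_jP_{ij}I_j-\E X\Bigr\|+C\mathcal R
\le\alpha\mu^*\|I_i-\bar I_i\|+C\|X-\E X\|+C\mathcal R .
\end{equation}
Since $\alpha<1$, \eqref{eq:HR1} and \eqref{eq:HR2} yield $\|q_i-\bar q_i\|\le C(\sqrt J+\mathcal R+\|X-\E X\|)$.

It remains to bound the last term. Let $m^0$ be the McKean--Vlasov busy probability for the empty start. Then $m(s+s')\ge m^0(s')$. So, given $\bar q_j(s)=0$, the process $\bar q_j(s+\cdot)$ stochastically dominates the solution started empty, and it is zero at time $s'$ with probability at most $C\eps_{s'}$. It follows that
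\[
\E\bar I_j(t)^2\le2\Bigl(C\int_0^t\eps_s\dd s\Bigr)^2\le C(t\eps_t)^2 .
\]
By independence, $\Var X(s)\le C(\sigma t\eps_t)^2$ for $s\le t$. Divide $[0,t]$ into $k$ intervals over which $\E X$ has equal increments. Since $X$ is non-decreasing, $\sup|X-\E X|$ is at most its maximum over the endpoints plus $\E X(t)/k$. Therefore
\[
\|X-\E X\|\le C\bigl(\sigma\sqrt k+k^{-1}\bigr)t\eps_t .
\]
Choose $k=\lceil\sigma^{-2/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
The bound \eqref{eq:path} is Lemma~\ref{lem:L1}. Let $C_0=\max\{1,2/c\}$, with $c$ from Lemma~\ref{lem:mf}(ii). Set $T=C_0M\eps^{-2}$, with $T=\infty$ if $\eps=0$.

Suppose first that $t\le T$, so that $t\eps_t^2\le C_0M$. We claim that, for every admissible initial condition,
\begin{equation}\label{eq:short}
\eps_t\|q_i-\bar q_i\|\le CM\min\{\sigma\eps_t^{-1/2},\sigma^{2/3}\}.
\end{equation}
If $\eps_t\ge\sigma^{2/3}$, the first term attains the minimum, and Lemma~\ref{lem:L1} gives the claim. If $\eps_t<\sigma^{2/3}$, Lemmas~\ref{lem:L1} and~\ref{lem:R} give
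\begin{align*}
\eps_t\sqrt{J(t)}&\le C\bigl(M\sigma\sqrt{\eps_t}\bigr)^{1/2}\le CM\sigma^{2/3},\\
\eps_t\mathcal R(t)&\le C\bigl(M\eps_t+M\sigma^2+\eps_t\log(e/\eps_t)\bigr)\le CM\sigma^{2/3}.
\end{align*}
Here we used that $z\log(e/z)$ increases on $(0,1]$ and that $M\ge\log(1/\sigma)\ge1$. Lemma~\ref{lem:HR} now gives \eqref{eq:short}.

Suppose next that $t>T$, so that $\eps_t=\eps_T=\eps$. Restart both systems at time $t-T$, from $0$ and from $(\hat q_j(t-T))_j$. This gives $q_i^-\le q_i\le q_i^+$ and $\bar q_i^-\le\bar q_i\le\bar q_i^+$. At time $t$,
\[
|q_i-\bar q_i|\le|q_i^+-\bar q_i^+|+|q_i^--\bar q_i^-|+(\bar q_i^+-\bar q_i^-).
\]
The first two terms are controlled by \eqref{eq:short} with horizon $T$. By Lemma~\ref{lem:mf}(ii), the third has mean at most $\E(Z-M)_++C\eps^{-1}e^{-M}$, and $e^{-M}\le\sigma$. This proves \eqref{eq:uniform}.

Finally, take $k=\lfloor2\E\bar q_i(t)\rfloor$ in Lemma~\ref{lem:mf}(i). Markov's inequality gives $1/2\le C(k+1)\eps_t$, so $\eps_t^{-1}\le C(1+\E\bar q_i(t))$. Then \eqref{eq:relative} follows from \eqref{eq:uniform}.
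\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Take $Z=0$ and $M=\lceil\log(1/\sigma)\rceil$ in \eqref{eq:uniform}, sum over $S$, and let $t\to\infty$. The bound follows from the lower semicontinuity of $W_1$. For the limit, multiply by $1-x\le C\eps$, and note that $\gamma_x$ rescaled by $1-x$ converges to the standard exponential law as $x\uparrow1$.
\end{proof}

\subsection{Stationary distribution}

In this subsection $\lambda<\mu^*$ and all expectations are under $\pi$. Put $h=1/\mu$. For every $\sigma$,
\begin{equation}\label{eq:two}
\E[\mu_i\beta_i-\lambda]=0,\qquad \E\Bigl[(\mu_i\beta_i-\lambda)\log\frac{h(y_i)}{h(x)}\Bigr]\le0 .
\end{equation}
The equality is the balance of arrivals and departures. The inequality follows from $\E\Psi_i\le0$, because $\Psi_i$ exceeds the integrand by $(\mu_i\beta_i-\lambda)\log(\mu_i\beta_i/\lambda)\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
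Both $p$ and $x$ lie in $[\rho/L^2,\rho]$. Letting $t\to\infty$ in Lemma~\ref{lem:loc} with $Z=0$ gives
\[
\eps\le1-p\le C\eps,\qquad \Pp(|v_i|>\delta)\le C_\delta\sigma^4\eps .
\]
In particular $cx\eps\le\Var(b_i)\le Cx\eps$. By \eqref{eq:elementary}, we may prove the theorem with $\eps$ in place of the factor $1-x$ in \eqref{eq:var}, \eqref{eq:busy} and \eqref{eq:sign}.

\smallskip\noindent\emph{Step 1: second moments.} For $\delta\in(0,1)$ we claim that
\begin{equation}\label{eq:badstat}
\E\bigl[(x+\beta_i)\one_{\{|v_i|>\delta\}}\bigr]=\E\bigl[(x+b_i)\one_{\{|v_i|>\delta\}}\bigr]\le C_\delta\,\sigma^4x^2\eps .
\end{equation}
This is clear if $\rho>\delta/2$. If $\rho\le\delta/2$, dominate $(b_j)$ by i.i.d.\ Bernoulli$(\rho)$ variables $(\hat b_j)$, and let $\hat y=P\hat b$. The event $|v_i|>\delta$ forces $\hat y_i-\rho>\delta/2$. Now $\hat b_i$ is independent of $\hat y_i$, and $\E(\hat y_i-\rho)^4\le4\rho\sigma^4$. Markov's inequality gives \eqref{eq:badstat}.

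Lemmas~\ref{lem:diss} and~\ref{lem:coer}, with \eqref{eq:badstat} divided by $x$, yield
\begin{equation}\label{eq:uv2}
\E[u_i^2+v_i^2]\le C\sigma^2x\eps .
\end{equation}
Since $\pi$ is associated, $\Var(y_i)\ge\sigma^2\Var(b_i)$. This proves \eqref{eq:var}.

\smallskip\noindent\emph{Step 2: the busy probability.} By \eqref{eq:psi} and $\E\Psi_i\le0$,
\[
\E\frac{u_i^2}{x+|u_i|}\le C\,\E|u_iv_i| .
\]
The Cauchy--Schwarz inequality then gives $\E|u_iv_i|\le C\,\E[(x+|u_i|)v_i^2]$. Moreover, by \eqref{eq:badstat},
\begin{equation}\label{eq:third}
\E[|u_i|v_i^2]\le\delta\,\E|u_iv_i|+C_\delta\sigma^4x^2\eps,\qquad
x\,\E|v_i|^3\le\delta x\,\E v_i^2+C_\delta\sigma^4x^2\eps .
\end{equation}
Taking $\delta$ small in the first of these bounds and using \eqref{eq:uv2},
\begin{equation}\label{eq:mixed}
\E\bigl[xv_i^2+|u_iv_i|\bigr]\le C\sigma^2x^2\eps .
\end{equation}
Now expand $\lambda=\E[\mu(x+v_i)(x+u_i)]$. Since $\E u_i=\E v_i=p-x$, we find
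\[
\phi'(x)\,|p-x|\le L\,\E\bigl[xv_i^2+|u_iv_i|\bigr],
\]
which proves \eqref{eq:busy}.

\smallskip\noindent\emph{Step 3: the sign.} Let $\psi(y)=h(y)-h(x)-h(x)\log(h(y)/h(x))$, so that $|\psi(y_i)|\le Cv_i^2$. Also $|\mu_i\beta_i-\lambda|\le L(|u_i|+x|v_i|)$. By \eqref{eq:two}, \eqref{eq:third} and \eqref{eq:mixed}, for every $\delta\in(0,1)$,
\[
p-\lambda\E h(y_i)=\E[(\mu_i\beta_i-\lambda)h(y_i)]\le\E[(\mu_i\beta_i-\lambda)\psi(y_i)]\le(C\delta+C_\delta\sigma^2)\,\sigma^2x^2\eps .
\]
If $h''\le-\omega$, then $\E h(y_i)\le h(p)-\frac\omega2\Var(y_i)$. With \eqref{eq:var} and $\lambda\ge x/L$,
\[
p-\lambda h(p)\le-(c\omega-C\delta-C_\delta\sigma^2)\,\sigma^2x^2\eps .
\]
Choose $\delta$, and then $\sigma_\omega$, so that the bracket is at least $c\omega/2$. Since $\phi(p)-\phi(x)=\mu(p)(p-\lambda h(p))$ and $0<\phi'\le L$, this gives \eqref{eq:sign}.

\smallskip\noindent\emph{Step 4: the mean queue length.} Let $\theta=x|\mu'(x)|/\mu(x)\le\min\{\alpha,Cx\}$, and let
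\[
G=(\mathrm{Id}-\theta P)^{-1}=\sum_{k\ge0}\theta^kP^k .
\]
This matrix is symmetric with non-negative entries, and its row sums are at most $1/(1-\alpha)$. Since $P_{ii}=0$ and $(P^k)_{ii}=\langle Pe_i,P^{k-2}Pe_i\rangle\le\sigma^2$ for $k\ge2$,
\begin{equation}\label{eq:G}
0\le G_{ii}-1\le Cx^2\sigma^2 .
\end{equation}
Write $\mu_ib_i-\lambda=\mu(x)\bigl(G^{-1}(b-x\one)\bigr)_i+\mathcal E_i$, where
\[
\mathcal E_i=(b_i-x)(\mu_i-\mu(x))+x\bigl(\mu_i-\mu(x)-\mu'(x)v_i\bigr).
\]
The identities $\E\mathcal L(q^{\mathsf T}Gq)=0$ and $\E\mathcal L(q_i^2)=0$ read
\begin{equation}\label{eq:quadratic}
\lambda G_{ii}=\mu(x)(1-x)\E q_i+\sum_jG_{ij}\E[q_j\mathcal E_i],\qquad \lambda=\E[q_i(\mu_i-\lambda)].
\end{equation}
Set $\Delta=(1-x)\E q_i-x$ and $\Theta=\max_j\E[q_j(xv_i^2+|u_iv_i|)]$. For $j\ne i$, conditioning on $(q_k)_{k\ne i}$ gives $|\E[q_j\mathcal E_i]|\le L\Theta$. The second identity in \eqref{eq:quadratic} says that $\E[q_i(\mu_i-\mu(x))]=-\mu(x)\Delta$. Since $q_i(b_i-x)=(1-x)q_i$, it follows that
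\[
\bigl|\E[q_i\mathcal E_i]+(1-x)\mu(x)\Delta\bigr|\le L\Theta .
\]
The first identity therefore gives
\[
\bigl|\Delta\bigl(1-(1-x)G_{ii}\bigr)-x(G_{ii}-1)\bigr|\le C\Theta .
\]
By \eqref{eq:G}, $1-(1-x)G_{ii}\ge x/2$ if $\sigma_0$ is small. Hence
\begin{equation}\label{eq:Delta}
|\Delta|/x\le C\sigma^2+C\Theta/x^2 .
\end{equation}

To bound $\Theta$, let $k=4+\lceil2\eps^{-1}\log(1/\sigma)\rceil$, so that $\rho^{k/2}\le\rho^2\sigma$. We have $v_i^2\le(1-x)+(1-y_i)$, and the right-hand side is a non-increasing function of $q$ with mean at most $C\eps$. By association and domination by $\gamma_\rho$,
\[
\E\bigl[(q_j-k)_+^2v_i^2\bigr]\le C\eps\,\E(\Gamma-k)_+^2\le C\rho^k/\eps .
\]
Use $q_j\le k+(q_j-k)_+$. We bound the first contribution by \eqref{eq:mixed}, and the second by Cauchy--Schwarz and \eqref{eq:uv2}:
\[
\Theta\le Ck\sigma^2x^2\eps+C\sigma\rho^{k/2}\le Cx^2\sigma^2\log(1/\sigma).
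\]
The left-hand side of \eqref{eq:mean} equals $|\Delta|/x$, so \eqref{eq:Delta} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shannon}]
(i) By Lemma~\ref{lem:shannon}, Theorem~\ref{thm:stationary} applies with $L$, $\alpha$ and $\omega$ depending only on $B$ and $\xi_\pm$. This gives the two-sided bound. For $z=p^{\mathrm{MF2}}$, Taylor's formula gives $|\phi(z)-\lambda|\le L\sigma^2z^2(1-z)$. Since $z\le\rho$,
\[
|z-x|\le C\sigma^2x^2\bigl(1-x+|z-x|\bigr).
\]
For small $\sigma$ the last term is absorbed into the left-hand side. Combine the result with \eqref{eq:busy}.

(ii) Here $y_1=b_2$ takes two values, so $h(y_1)$ is an increasing affine function of $\log h(y_1)$. By \eqref{eq:two},
\[
p-\lambda\E h(y_1)=\E[(\mu_1\beta_1-\lambda)h(y_1)]\le0 .
\]
Concavity of $h$ gives $p\le\lambda h(p)$, that is, $p\le x$. By association, $\lambda=\E[b_1\mu(b_2)]\le p\,\E\mu(b_2)$. So the continuous function $z\mapsto z\bigl((1-z)\mu(0)+z\mu(1)\bigr)$ takes the value $\lambda$ in $[0,p]$, and $p^{\mathrm{MF2}}\le p$.
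\end{proof}

\section{Extensions, variants, and open problems}\label{sec:open}

\subsection{Possible generalizations}

Our assumptions already allow tori of any dimension and finite-range path loss, and $\mu$ need not be convex. Some condition like the last one in \eqref{eq:H} is necessary. If $\phi(x_1)=\phi(x_2)=\lambda<\mu^*$ with $x_1\ne x_2$, then $\gamma_{x_1}$ and $\gamma_{x_2}$ are both stationary for the McKean--Vlasov equation. The network has only one stationary law, so time-uniform convergence fails for at least one of these two initial laws.

\subsection{Open problems}

\begin{itemize}
\item We do not know whether the exponent $2/3$ in \eqref{eq:relative} is optimal, or whether the logarithm in \eqref{eq:mean} is needed.
\item For $N\ge3$, we have not proved the lower half of the conjecture of \cite{SSB}, nor its upper half when $\sigma$ is not small.
\item Our proofs use the symmetry and transitivity of $P$. Do load-uniform bounds hold for heterogeneous networks?
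\end{itemize}

\appendix
\section{Appendix}

Parts (i) and (iii) of the first lemma follow the arguments of \cite[Lemma A.3 and Proposition 3.7]{SSB}.

\begin{lemma}[Comparison]\label{lem:mono}
\begin{enumerate}
\item[(i)] With common marks and nested arrival processes, the network, the McKean--Vlasov system and the full-buffer system are pathwise non-decreasing in the initial state and in $\lambda$. The third dominates the first two.
\item[(ii)] If $\lambda\le\mu^*$ and the system starts empty, then $q_i(t)$ is stochastically non-decreasing in $t$, and
\[
\Pp(q_i(t)\le k)\le(k+1)\Pp(q_i(t)=0),\qquad \E q_i(t)\le\sqrt{2\mu^*t}.
\]
The same holds for $\bar q_i$.
\item[(iii)] If $\lambda<\mu^*$, then $Q$ is positive recurrent. The law $\pi$ is dominated by $\gamma_\rho^{\otimes V}$ and is associated: square-integrable non-decreasing functions have non-negative covariance.
\end{enumerate}
\end{lemma}

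\begin{proof}
(i) If $q\le q'$ and $q_i=q_i'$, every mark that serves $q'_i$ also serves $q_i$, because $\mu$ is non-increasing. So each jump preserves the order. The same argument gives domination by the full-buffer system. For two McKean--Vlasov queues with ordered data, $\E(\bar q-\bar q')_+$ vanishes at time $0$ and has derivative at most $L(m-m')_+\le L\,\E(\bar q-\bar q')_+$. It is therefore zero.

(ii) Monotonicity in time follows from (i) by restarting. Thus
\[
0\le\frac{\dd}{\dd t}\Pp(q_i(t)>k)\le\lambda\Pp(q_i(t)=k)-\mu^*\Pp(q_i(t)=k+1),
\]
and $k\mapsto\Pp(q_i(t)=k)$ is non-increasing. Also $\frac{\dd}{\dd t}\E\hat q_i(t)^2\le2\mu^*$, which gives the bound on the mean. The proof for $\bar q_i$ is identical.

(iii) Positive recurrence and domination follow from (i). By Harris's theorem \cite{Harris}, a monotone Markov chain on a finite partially ordered set preserves association if all its jumps are between comparable states. Apply this to the network started empty with finite buffers. Let the buffer size, and then the time, tend to infinity. Unbounded functions are handled by truncation.
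\end{proof}

\begin{lemma}[Concentration on a fixed horizon]\label{lem:finite}
For $T,\delta>0$ there are $c_{T,\delta},C_{T,\delta}>0$ such that, for every $\lambda>0$, every i.i.d.\ initial condition and all $t\le T$,
\[
\Pp\bigl(|y_i(t)-m(t)|>\delta\bigr)\le C_{T,\delta}\,e^{-c_{T,\delta}/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Extend $\mu$ continuously by constants outside $[0,1]$, and put $\eta(s)=\frac\delta2e^{2L(s-T)}$. Let $\tilde q_i$ be the independent queues built from the same data with service rate $\mu(m(s)-\eta(s))$. Define $\tilde m$ and $\tilde y_i$ accordingly. Counting the marks between the two deterministic rates,
\[
0\le m(s)-\tilde m(s)\le\E[\bar q_i(s)-\tilde q_i(s)]\le L\int_0^s\eta\le\eta(s)/2 .
\]
The quantity $(\tilde q_i-q_i)_+$ jumps upwards at rate at most
\[
L\bigl(m-\eta(s)-y_i\bigr)_+\le L\bigl(\tilde m-\eta(0)/2-\tilde y_i\bigr)_++L(\tilde y_i-y_i)_+ .
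\]
By Hoeffding's inequality, the first positive part on the right has mean at most $e^{-\eta(0)^2/(2\sigma^2)}$. The second has mean at most $\E(\tilde q_i-q_i)_+$. Gr\"onwall's lemma gives, for $t\le T$,
\[
\E(\tilde y_i(t)-y_i(t))_+\le\E(\tilde q_i(t)-q_i(t))_+\le e^{LT}e^{-\eta(0)^2/(2\sigma^2)} .
\]
If $y_i<m-\delta$, then $\tilde y_i<\tilde m-\delta/4$ or $\tilde y_i-y_i>\delta/2$. Hoeffding's and Markov's inequalities bound the probabilities of these two events. The upper tail is treated in the same way with the rate $\mu(m(s)+\eta(s))$.
\end{proof}

\begin{lemma}[The Shannon rate]\label{lem:shannon}
The function $\mu$ in \eqref{eq:replica} satisfies \eqref{eq:H} with $\alpha=\xi_+/(1+\xi_+)$ and $L=L(B,\xi_+)$ whenever $\xi_N\le\xi_+$. If also $\xi_N\ge\xi_->0$, then $(1/\mu)''\le-\omega$ for some $\omega=\omega(B,\xi_-,\xi_+)>0$.
\end{lemma}

\begin{proof}
Put $z=1+\xi_Ny$ and $g(z)=\log(1+1/z)$, so that $\mu(y)=Bg(z)/\log2$. We have $g'(z)=-1/(z(z+1))$ and $g(z)>2/(2z+1)>1/(z+1)$. Hence
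\[
\frac{y|\mu'(y)|}{\mu(y)}=\frac{z-1}{z(z+1)g(z)}\le\frac{z-1}z,\qquad
\Bigl(\frac1g\Bigr)''(z)=\frac{2-(2z+1)g(z)}{z^2(z+1)^2g(z)^3}<0 .
\]
The remaining bounds follow by continuity on $[1,1+\xi_+]$.
\end{proof}

\end{document}
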